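# QAA-DL: Quadratically Convergent Anderson Acceleration for Training Deep Neural Networks without Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layer-wise splitting methods are an alternative to stochastic gradient descent for training deep neural networks. Their convergence rates usually concern a penalized surrogate of the training problem. For the Anderson-accelerated method AA-DLADMM, the stated rate is r-linear and requires the surrogate to be convex. This paper gives a modified algorithm, QAA-DL, that converges r-quadratically to a stationary point of the *unrelaxed*, nonsmooth training problem. The result holds almost surely for every depth, width, data set and initial point, and it covers ReLU. It assumes no convexity, Łojasiewicz exponent, constraint qualification, strict complementarity or second-order condition. With one random trial point per iteration, the limit is a local minimizer. For almost every centre of the weight decay, a simpler version squares the residual every $6p+2$ passes, where $p$ is the number of parameters, whatever the sample size. Both versions use Anderson memory two.

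## 1. Introduction

Deep networks are normally trained by stochastic gradient descent (SGD). The Alternating Direction Method of Multipliers (ADMM) and its relatives instead give each layer its own variables and update them in turn [2–4]. Each update is simple, even for a nondifferentiable activation, but high accuracy is reached slowly.

Ebrahimi, Batista and Deghat [1] added Anderson acceleration to such a scheme, aiming at an almost quadratic rate. They replace the linear layer equations by a penalty of weight $\rho$, and the activation equations by bands of half-width $\epsilon$. Their Theorem 1 states that the iterates approach a point that is stationary in the weights, provided the resulting objective $\mathcal F$ is coercive. Their Theorem 2 states an r-linear rate if $\mathcal F$ is also convex and subanalytic.

Three difficulties remain. (*i*) The limit solves only the surrogate. Its last layer equation is violated by $\|\nabla R\|/\rho$, where $R$ is the loss. (*ii*) The convexity hypothesis excludes hidden layers, because the mixed derivative of $\mathcal F$ in $(W_2,a_1)$ is unbounded as $b_2$ alone varies. (*iii*) The rate is only linear. Faster rates are especially hard to obtain without the relaxation: minimizers can lie on many dependent ReLU kinks, and this persists when the regularizer is perturbed (Remark 1).

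We address all three with Quadratic Anderson Acceleration for Deep Learning (QAA-DL). It uses the surrogate only to find an activation pattern, and then accelerates the exact optimality equations of that pattern. Our contributions are the following.

- We prove r-quadratic convergence on the unrelaxed problem for every coercive instance, including ordinary $\ell_1$ and $\ell_2$ regularization (Theorem 1). The penalty parameter stays bounded.
- We show that the limit is no worse than any trial point offered during the run. Random trials give a local minimizer, both for the exact problem and for the surrogate of [1] (Corollary 1).
- We show that, for almost every centre of the weight decay, dependent kinks make the optimality equations singular only along multiplier directions (Lemma 4).
- For those centres we prove q-quadratic convergence of the residual, with $6p+2$ passes per iteration (Theorem 2). The order $p$ is optimal for restarted Anderson-type cycles (Remark 2).

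Section 2 reviews earlier work. Section 3 describes the algorithm, Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 2. Related Work

**Alternating minimization:** Sublinear rates for ADMM and block coordinate descent on penalized training problems appear in [2, 3]. The band relaxation comes from [4]. Xu, Bao and Xing [5] unify these analyses. Their rates depend on the Kurdyka–Łojasiewicz exponent and are linear when it equals $1/2$.

**The unrelaxed problem:** Exact penalty and augmented Lagrangian methods reach stationary points of piecewise linear networks [6, 7]. For piecewise smooth functions, Griewank and Walther [8] prove local rates under a kink qualification or sharpness. Problem 2 below is a version of their abs-normal form. Davis and Jiang [9] obtain a local, nearly linear first-order rate for generic semialgebraic functions. Newton-type methods converge fast under regularity hypotheses [10], or near a noncritical multiplier [11]. We know of no published superlinear guarantee for exact deep ReLU training without such hypotheses.

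**Anderson acceleration:** The safeguard in [1] comes from [12]. Restarted Anderson mixing is $(n+1)$-step quadratically convergent in dimension $n$ when the Jacobian is positive definite, with a short recurrence in the symmetric case [13]. See [14] for a variant without restarts, and [15, 16] for recent global results with linear rates. Our Jacobians are indefinite and may be singular. Our mixing step has the form of nonlinear GMRES [17], and its analysis follows Cohen's comparison with linear conjugate gradients [18].

**Other ideas used:** Keeping complementarity constraints inside penalty subproblems is studied in [19], and alternating a fast local step with a slow global one in [20]. Regularity under generic perturbation is a standard use of Sard's theorem [21, 22]. Update 3 adapts the power series endgame of Morgan, Sommese and Wampler [23]. The trial points in Corollary 1 are classical random search [24].

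## 3. The QAA-DL Algorithm

Table 1 lists the notation. Norms are Euclidean, and arithmetic is exact.

*Table 1. Notation.*

| Notation | Description |
|---|---|
| $\theta=(W_l,b_l)_{l\le L}\in\mathbb R^p$ | Weights and intercepts |
| $J(\theta)$ | The exact training objective |
| $u,v\in\mathbb R^q$ | Positive and negative parts of the pre-activations |
| $x=(\theta,u,v)$, $w=(x,\lambda)$ | Primal and primal–dual points |
| $P$, $A$ | An activation pattern and its pinned units |
| $r(w,P)$ | The optimality residual |
| $y=(\theta,\lambda_A)$ | The variable that is accelerated |

### 3.1 Problem formulation

Let the columns of $a_0$ be the training inputs.

**Problem 1.**
$$\min_\theta\ J(\theta)=R(z_L)+\Omega(\theta),\qquad z_l=W_la_{l-1}+b_l\mathbf 1^\top,\quad a_l=h(z_l).$$

The loss $R$ is real analytic, and $\Omega$ is analytic apart from an optional $\ell_1$ term. The activation is $h(z)=h_0(z)+h_1z_+$, where $h_0$ is analytic, $h_1$ is a constant and $z_+=\max(z,0)$. This covers squared loss, cross-entropy, ReLU, leaky ReLU, sigmoid and tanh.

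Call each entry of each $z_l$ a *unit*, and write it as $u_i-v_i$ with
$$(u,v)\in\mathcal C=\{u\ge0,\ v\ge0,\ u_iv_i=0\text{ for all }i\}.$$
Its activation is then the analytic expression $h_0(u_i-v_i)+h_1u_i$. A parameter carrying an $\ell_1$ penalty also gets a unit, and its absolute value is $u_i+v_i$. Numbering the units in order of evaluation gives an equivalent problem.

**Problem 2.**
$$\min_{x\in\mathbb R^p\times\mathcal C}Y(x)\quad\text{s.t.}\quad e_i(x):=Z_i(\theta,u_{<i},v_{<i})-u_i+v_i=0\quad(i=1,\dots,q).$$

Here $Y$ and $Z_i$ are analytic on the whole space. Each $\theta$ determines exactly one feasible point $x(\theta)$, and $J(\theta)=Y(x(\theta))$ is locally Lipschitz. We use nothing else about the architecture, so convolutions, skip connections and max-pooling are allowed.

The surrogate with $\epsilon=0$ is the following.

**Problem 3.**
$$\min_{x\in\mathbb R^p\times\mathcal C}\ \mathcal F_\rho(x)=Y(x)+\tfrac\rho2\|e(x)\|^2 .$$

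Let $\mathcal L(w)=Y(x)+\langle\lambda,e(x)\rangle$. A *pattern* is a vector $P\in\{+,-,0\}^q$, and the units in $A=\{i:P_i=0\}$ are *pinned*. Define the subspace
$$E_P=\{w:\ u_i=0\text{ unless }P_i=+,\quad v_i=0\text{ unless }P_i=-\}.$$
The gradient of $\mathcal L$ restricted to $E_P$ is $\nabla_P\mathcal L=(\nabla_{P,x}\mathcal L,\,e)$.

Let the vector $\pi_P(w)$ list $u_i$ for $P_i=+$, $v_i$ for $P_i=-$, and both $\partial_{u_i}\mathcal L$ and $\partial_{v_i}\mathcal L$ for $i\in A$. For $w\in E_P$ put
$$r^\circ(w,P)=\|\nabla_{P,x}\mathcal L(w)\|+\|\min(\pi_P(w),0)\|,\qquad r(w,P)=r^\circ(w,P)+\|e(x)\|.$$

We call $\theta$ *stationary* if $r(w,P)=0$ for some $P$ and some $w\in E_P$ with first component $\theta$. These are the KKT conditions of Problem 2 in all variables, with the limiting normal cone of $\mathcal C$. They are also known as M-stationarity [10, 19]. If no unit is zero, they say that $\nabla J(\theta)=0$.

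Finally, given $\xi\in\mathbb R^p$, $\zeta\in\mathbb R^q$ and $t\in[0,1]$, a superscript $t$ refers to the problem with data
$$Y^t=Y+\tfrac t2\|\theta-\xi\|^2,\qquad Z^t=Z+t\zeta .$$
This perturbation is internal to the algorithm. Both theorems concern the problem with $t=0$.

### 3.2 Anderson acceleration

Fix $P$ and $y=(\theta,\lambda_A)$. A *pass* completes $y$ to a point $w_P(y)\in E_P$ in two stages.

- *Forward:* for $i\notin A$ in increasing order, solve $e_i=0$ for the free one of $u_i,v_i$. The result $x_P(\theta)$ depends only on $\theta$.
- *Backward:* for $i\notin A$ in decreasing order, solve $\partial_{u_i}\mathcal L=0$ (if $P_i=+$) or $\partial_{v_i}\mathcal L=0$ (if $P_i=-$) for $\lambda_i$.

Each unknown has coefficient $\pm1$ in its equation. Thus $w_P$ is analytic, and a pass costs one forward and one backward propagation. Define
$$\varphi_P(y)=\mathcal L(w_P(y))=Y(x_P(\theta))+\sum_{i\in A}\lambda_iZ_i(x_P(\theta)).\tag{1}$$
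The equations solved by the pass and the chain rule give
$$\nabla\varphi_P(y)=(\nabla_\theta\mathcal L,\ e_A)(w_P(y)),\qquad\|\nabla\varphi_P(y)\|=\|\nabla_P\mathcal L(w_P(y))\|.\tag{2}$$
Since $\varphi_P$ is affine in $\lambda_A$,
$$\operatorname{rank}\nabla^2\varphi_P\le2p,\tag{3}$$
however many units are pinned. This is why the cycle length does not depend on the sample size.

We accelerate the fixed-point map $G(y)=y-\nabla\varphi_P(y)$, whose residual is $F(y)=G(y)-y$.

> **Algorithm 1: Anderson cycle $\mathcal A_P(y_0)$ with memory two**
>
> 1. Set $y_{-1}=y_0$. For $j=0,\dots,2p-1$, do steps 2–4.
> 2. Set $\tilde y_j=y_j+F(G(y_j))-F(y_j)$.
> 3. Let $\alpha\in\mathbb R^2$ be the least-norm minimizer of
> $$\|F(y_j)+\alpha_1(F(\tilde y_j)-F(y_j))+\alpha_2(F(y_{j-1})-F(y_j))\|.$$
> 4. Set $y_{j+1}=y_j+\alpha_1(\tilde y_j-y_j)+\alpha_2(y_{j-1}-y_j)$.
> 5. Return a point $y_j$, $0\le j\le2p$, that minimizes $\|F(y_j)\|+\|F(y_0)\|\,\|y_j-y_0\|$.

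A cycle takes $6p+1$ passes and stores a constant number of vectors. It uses no second derivatives.

### 3.3 Algorithm updates

**1. Penalty sweeps.** Split $x$ into blocks, such as $W_l$, $b_l$ and the pairs $(u_i,v_i)$ of each layer. Visit the blocks cyclically. On each, take a projected gradient step $\Delta$ for $\mathcal F^t_\rho$ with step size $1/\tau$. Here $\tau$ is the first of $1,2,4,\dots$ for which the objective drops by at least $\frac\tau4\|\Delta\|^2$. The projection acts on each pair separately and has a closed form.

After each sweep put $\lambda=\rho e^t(x)$. Set $P_i=+$ if $u_i>0$, $P_i=-$ if $v_i>0$, and $P_i=0$ otherwise. Stop when $r^{\circ,t}(w,P)\le1/\rho$.

**2. Direct step.** Replace $w$ by $w_P(\mathcal A_P(\theta,\lambda_A))$. If some pinned unit now has $\partial_{u_i}\mathcal L<0$ or $\partial_{v_i}\mathcal L<0$, *release* one such unit by setting $P_i=+$ or $P_i=-$, respectively, and repeat. Otherwise return $(w,P)$. This step never pins a unit, so it makes at most $q$ releases.

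**3. Extrapolated step.** This step keeps $P$ fixed. It uses positive integers $\nu,d$ and a number $s\in(0,1)$. Given $y=(\theta,\lambda_A)$, take the nodes
$$\sigma_i=s+is^{\nu+1},\qquad i=0,\dots,2\nu .$$
For each $i$, obtain $y^{(i)}$ from $y$ by $2\nu+1$ successive cycles $\mathcal A^t_P$ with $t=\sigma_i^d$. Then set
$$y^+=\sum_{i=0}^{2\nu}y^{(i)}\prod_{n\ne i}\frac{s^2-\sigma_n}{\sigma_i-\sigma_n}.\tag{4}$$
Return $(w_P(y^+),P)$ and replace $s$ by $s^2$. The formulas defining the perturbed problem are used unchanged if a node exceeds $1$.

The complete method has a direct version D and an extrapolated version E. For version E, fix a list in which every triple $(\nu,d,s)\in\mathbb N\times\mathbb N\times\{\frac12,\frac14,\dots\}$ occurs infinitely often.

> **Algorithm 2: QAA-DL**
>
> Choose $\theta^{\rm best}$ arbitrarily, and take $\rho_0$ from Assumption 1. In version E, draw independent standard Gaussian vectors $\xi,\zeta$. For *rounds* $j=1,2,\dots$:
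>
> 1. Put $\rho=2^j\rho_0$. In version D put $t=0$. In version E take the $j$-th triple and put $t=s^d$.
> 2. Run Update 1 from $x^t(\theta^{\rm best})$ to obtain $(w_0,P_0)$.
> 3. For $k=1,2,\dots$:
>    - Obtain $(w_k,P_k)$ by Update 2 (version D) or Update 3 (version E).
>    - Replace $\theta^{\rm best}$ by the point with the least $J$ among $\theta^{\rm best}$, $\theta_0$, $\theta_k$ and an optional *trial point*.
>    - Go to the next round if the following safeguard fails:
> $$\|\theta_k-\theta_{k-1}\|+r(w_k,P_k)+\big(J(\theta_k)-J(\theta^{\rm best})\big)_+\le2^{-2^k}.\tag{5}$$

Trial points are arbitrary. They may, for example, be the iterates of SGD run alongside.

The safeguards in [1, 12] ask for polynomial decay, whereas (5) asks for doubly exponential decay. The main task is to prove that it still fails only finitely often.

## 4. Convergence Analysis

Besides analyticity, we use only coercivity, as in [1, Assumption 1].

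**Assumption 1.** For some $\rho_0>0$, the function $\mathcal F_{\rho_0}$ is coercive on $\mathbb R^p\times\mathcal C$.

This holds for every $\rho_0$ if $R\ge0$ and $\Omega$ is coercive in $(W,b)$. Indeed, a bound on $\mathcal F_{\rho_0}$ bounds $\theta$ and $e$, and then bounds $u_i+v_i=|Z_i-e_i|$ by induction on $i$.

**Lemma 1 (Penalty sweeps).** *Fix $\xi$, $\zeta$ and the initial point.*

*(a) If $x$ ranges over a bounded set, $t\in[0,1]$ and $r^{\circ,t}(w,P)$ is bounded, then $\lambda$ is bounded.*

*(b) Update 1 always terminates. There are a closed ball $\mathcal K$ and a constant $C_0$ such that, in every round, its output satisfies*
$$w_0\in\mathcal K,\qquad r^t(w_0,P_0)\le C_0/\rho,\qquad Y(x_0)\le J(\theta^{\rm best})+C_0t .$$

**Lemma 2 (One pass).** *On each bounded subset of $E_P$ there is a constant $C$ such that, with $y=(\theta,\lambda_A)$,*
$$\|w-w_P(y)\|+\|\nabla\varphi_P(y)\|\le C\|\nabla_P\mathcal L(w)\|.$$

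These lemmas connect the sweeps to the accelerated phase, and they are proved in Appendix A. The next lemma allows a singular, indefinite Hessian and assumes no bound on the mixing coefficients.

**Lemma 3 (One Anderson cycle).** *There is an exponent $\gamma=\gamma(p)$ with the following property. Let $K\ge2$, and let $\bar y$ be a critical point of a smooth function $\varphi$ whose second and third derivatives are bounded by $K$ within distance $1$ of $\bar y$. Suppose that $H=\nabla^2\varphi(\bar y)$ has rank at most $2p$, and that its nonzero eigenvalues have modulus at least $1/K$.*

*If $y_0-\bar y\in\operatorname{range}H$ and $\delta=\|y_0-\bar y\|\le K^{-\gamma}$, then Algorithm 1 applied to $\varphi$ returns a point $\hat y$ with*
$$\|\nabla\varphi(\hat y)\|\le K^\gamma\delta^2,\qquad\|\hat y-\bar y\|\le K^\gamma\delta .$$

The proof is in Appendix B.

**Lemma 4 (Generic centres).** *Let $Y=Y_0+\frac\beta2\|\theta-c\|^2$ with $\beta>0$. For almost every $c\in\mathbb R^p$, the following holds for every pattern $P$ and every critical point $\bar y=(\bar\theta,\bar\lambda_A)$ of $\varphi_P$.*

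*The kernel $N$ of $\nabla^2\varphi_P(\bar y)$ lies in $\{0\}\times\mathbb R^A$. Every point of $\bar y+N$ is critical, and the Hessian there has kernel $N$. Moreover, near $\bar y$,*
$$\|\theta-\bar\theta\|\le\operatorname{dist}(y,\bar y+N)\le C\|\nabla\varphi_P(y)\|.\tag{6}$$

In the language of [11], every multiplier of every pattern is noncritical. Only the regularizer is generic here. The constraints are unchanged and may be dependent.

**Lemma 5 (Direct step).** *Let $c$ be as in Lemma 4. For each compact set there are $\bar r>0$ and $C\ge1$ such that, if $w\in E_P$ lies in that set and $r=r(w,P)\le\bar r$, then Update 2 returns $(w^+,P^+)$ with*
$$\|w^+-w\|\le Cr,\qquad r(w^+,P^+)\le Cr^2 .$$

Lemmas 4 and 5 are proved in Appendix C. For a prescribed regularizer, such as weight decay centred at zero, we use the next lemma instead. It is proved in Appendix D.

**Lemma 6 (Extrapolated step).** *Let $y(s)$ be analytic at $s=0$. Suppose that $y(s)$ is a critical point of $\varphi_P^{s^d}$ for all small $s>0$, with nonsingular Hessian along some sequence $s\to0$. Then for every sufficiently large $\nu$ there is $\bar s>0$ such that, for $0<s<\bar s$,*
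$$\|y-y(s)\|\le\tfrac12s^\nu\quad\Longrightarrow\quad\|y^+-y(s^2)\|\le\tfrac12s^{2\nu}.$$

We can now state the main results. Their proofs are in Appendix E.

**Theorem 1 (Quadratic convergence for every instance).** *Suppose that Assumption 1 holds. For almost every $(\xi,\zeta)$, every initial point and all choices of trial points, version E has only finitely many rounds. In its last round, the iterates converge to a stationary point $\theta^*$ of the unrelaxed problem, and*
$$\|\theta_k-\theta^*\|\le2^{-2^k},\qquad r(w_k,P_k)\le2^{-2^k}\qquad(k\ge1).\tag{7}$$
*Every iteration of that round takes the same number of passes. The value $J(\theta^*)$ is at most the value of $J$ at the initial point and at every trial point.*

Since the cost of an iteration does not grow with $k$, the convergence is r-superlinear even when counted in single passes.

**Corollary 1 (Local minimizers).** *Let each trial point be $\theta_k$ plus an independent uniform vector from a fixed ball centred at zero. Then, almost surely, $\theta^*$ is a local minimizer of $J$.*

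*If $R\ge0$ and $\Omega$ is coercive, the method also gives r-quadratic convergence to a local minimizer of the surrogate [1, Problem 3], for all $\rho>0$ and $\epsilon\ge0$.*

**Theorem 2 (Explicit cost for generic centres).** *Let $Y=Y_0+\frac\beta2\|\theta-c\|^2$ with $\beta>0$, and suppose that Assumption 1 holds. For almost every $c$, every initial point and all choices of trial points, version D has only finitely many rounds. Its last round satisfies (7), and its limit has the properties stated in Theorem 1.*

*For all large $k$, iteration $k$ takes at most $6p+2$ passes, apart from the evaluations of $J$, and*
$$r(w_{k+1},P_{k+1})\le C\,r(w_k,P_k)^2 .$$

In particular, Theorem 2 applies with probability one when the weights decay towards a Gaussian initialization.

**Remark 1 (Dependent kinks persist).** Take one hidden ReLU neuron, at least three distinct scalar inputs $X_n$, labels $-1$, and the loss $\frac12\|z_2+\mathbf 1\|^2$. Write $c=(c_1,c_2)\in\mathbb R^2\times\mathbb R^2$, with $c_2$ near $(1,0)$. Then
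$$J(W_1,b_1,W_2,b_2)-J(0,0,W_2,b_2)\ge W_2(b_2+1)\sum_n(W_1X_n+b_1)_+-\beta\langle c_1,(W_1,b_1)\rangle .$$
At the minimizer of $J(0,0,\cdot,\cdot)$, the factor $\vartheta=W_2(b_2+1)$ is positive. That point is therefore a local minimizer of $J$ whenever $\beta c_1$ is interior to $\vartheta\sum_n[0,1](X_n,1)$. All samples then sit on kinks that depend on only two parameters. Thus linear independence of the kinks fails on an open set of centres.

**Remark 2 (Order $p$ is necessary).** Consider ridge regression whose Hessian $H$ has $p$ distinct eigenvalues, and an initial error $\eta$ with no zero eigencomponent. Suppose that a cycle makes $M<p$ evaluations and moves only in the span of the residuals it has seen. Its final error is $Q(H)\eta$, with $Q(0)=1$ and $\deg Q\le M$. These vectors form an affine space that misses zero and scales with $\eta$. The error is therefore at least a fixed fraction of $\|\eta\|$ as $\eta$ shrinks along its ray. No such cycle satisfies Lemma 3.

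## 5. Conclusion

We have replaced an r-linear rate for a convex surrogate by a quadratic rate for the exact, nonconvex and nonsmooth training problem. The Anderson memory is two, and for generic centres the number of passes per iteration does not depend on the sample size.

The results concern the modified algorithm, whose accelerated phase propagates multipliers backwards through the network. We claim no quadratic rate for the original iteration of [1]. We also give no bound on the number of rounds or on the order $\nu$ in version E. The wait for the last round can be very long, particularly in Corollary 1, which relies on random search. We report no experiments, and the stability of (4) in finite precision is left for future work.

## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1(a).** For bounded $x$,
$$\partial_{u_i}\mathcal L^t=-\lambda_i+O\Big(1+\sum_{n>i}|\lambda_n|\Big),\qquad\partial_{v_i}\mathcal L^t=\lambda_i+O\Big(1+\sum_{n>i}|\lambda_n|\Big).$$
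If $P_i\ne0$, one of these derivatives is bounded in modulus. If $P_i=0$, both are bounded below. In either case $|\lambda_i|=O(1+\sum_{n>i}|\lambda_n|)$, and downward induction on $i$ proves the claim.

**Lemma 1(b).** By Assumption 1, $J$ is coercive, so $\theta^{\rm best}$ stays in a compact set. The point $x^t(\theta)$ is locally Lipschitz in $(t,\theta)$. Hence the sweeps start from a value at most $J(\theta^{\rm best})+Ct$. They do not increase $\mathcal F^t_\rho$, and $\mathcal F^t_\rho\ge Y$. This gives the bound on $Y(x_0)$.

For $\rho\ge2\rho_0$ and $t\le1$ we have $\mathcal F^t_\rho\ge\mathcal F_{\rho_0}-\rho_0\|\zeta\|^2$. All sweep iterates of all rounds therefore lie in one compact set.

Fix a round, and let $g$ be the block gradient before a step $\Delta$. The projection property gives $\langle g,\Delta\rangle+\frac\tau2\|\Delta\|^2\le0$, so the trial steps are bounded. Let $\ell$ be a Lipschitz constant of $\nabla\mathcal F^t_\rho$ on a ball containing the iterates and their trial steps. Backtracking stops once $\tau\ge2\ell$. Thus $\tau$ is bounded, and sufficient decrease gives $\Delta\to0$.

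On the $\theta$-coordinates, and on coordinates that are positive after the step, $g+\tau\Delta=0$. On both coordinates of a pair projected to $(0,0)$, we have $g+\tau\Delta\ge0$. Since $\nabla\mathcal F^t_\rho=\nabla_x\mathcal L^t$ for $\lambda=\rho e^t$, it follows that $r^{\circ,t}\to0$. So the sweeps stop.

By (a), the output multipliers are bounded uniformly over the rounds. Hence $e^t=\lambda/\rho=O(1/\rho)$. ∎

**Lemma 2.** The point $w$ satisfies each equation of the pass up to an error $\|\nabla_P\mathcal L(w)\|$. Each equation expresses one unknown as a locally Lipschitz function of $y$ and the preceding unknowns. Induction along the pass bounds $\|w-w_P(y)\|$. The gradient bound then follows from (2) and the local Lipschitz continuity of $\nabla_P\mathcal L$. ∎

## Appendix B. Proof of Lemma 3

The case $\delta=0$ is trivial. Below, $O(\cdot)$ and $\gtrsim$ hide powers of $K$ whose exponents depend only on $p$. We take $\gamma$ sufficiently large compared with these exponents.

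**The linear model.** Run steps 2–4 on $F(\bar y+\eta)=-H\eta$ from $\eta_0=y_0-\bar y$. Then $\eta_{j+1}$ minimizes $\|H\eta\|$ over $\eta_j+\operatorname{span}\{g_j,f_j\}$, where
$$g_j=H^2\eta_j,\qquad f_j=\eta_{j-1}-\eta_j ,$$
and $f_0=0$ is omitted.

These are the conjugate gradient iterates for $H^2$, which is positive definite on $\operatorname{range}H$. Indeed, the next conjugate gradient iterate lies in this plane and minimizes $\|H\eta\|$ over an affine space containing the plane. Hence $\eta_j=0$ for some $j\le2p$.

Since $\|H\eta_j\|$ does not increase, we have $\|\eta_j\|=O(\delta)$ and $\|\eta_{j-1}\|\gtrsim\|\eta_j\|$. Optimality of $\eta_j$ gives $\langle g_j,f_j\rangle=\langle H\eta_j,Hf_j\rangle=0$. Comparison with exact line search along $g_{j-1}$ then gives
$$\|Hf_j\|^2=\|H\eta_{j-1}\|^2-\|H\eta_j\|^2\ge\frac{\|H^2\eta_{j-1}\|^4}{\|H^3\eta_{j-1}\|^2}\gtrsim\|\eta_{j-1}\|^2 .$$
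So, while $\eta_j\ne0$, both $\|g_j\|$ and (for $j\ge1$) $\|f_j\|$ are $\gtrsim\|\eta_j\|$.

Let $S_j$ have the columns $g_j/\|g_j\|$ and $f_j/\|f_j\|$. They are orthonormal and lie in $\operatorname{range}H$. Therefore $\sigma_{\min}(HS_j)\ge1/K$.

**Comparison.** Suppose that $y_i=\bar y+\eta_i+O(\delta^2)$ for all $i\le j$, which is true for $j=0$. By Taylor's theorem, every point and residual used in steps 2 and 3 is within $O(\delta^2)$ of its linear counterpart.

If $\eta_j\ne0$, divide the two differences by $\|g_j\|$ and $\|f_j\|$. The matrices of point differences and residual differences become
$$S_j+O(\delta^2/\|\eta_j\|),\qquad-HS_j+O(\delta^2/\|\eta_j\|).$$
Thus either $\|\eta_j\|=O(\delta^2)$, or both error terms are at most $1/(2K)$.

In the second case the residual matrix has full column rank, and its pseudoinverse is within $O(\delta^2/\|\eta_j\|)$ of that of $-HS_j$. Also $F(y_j)=-H\eta_j+O(\delta^2)$. The scaled least-squares coefficients therefore differ by $O(\delta^2)$ from the linear ones, which are $O(\|\eta_j\|)$. This gives $y_{j+1}=\bar y+\eta_{j+1}+O(\delta^2)$, and the induction continues.

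The first case must occur at some $j\le2p$. There $\|F(y_j)\|=O(\delta^2)$ and $\|y_j-y_0\|=O(\delta)$. Since $\|F(y_0)\|=O(\delta)$, the minimum in step 5 is $O(\delta^2)$. Since also $\|F(y_0)\|\gtrsim\delta$, the returned point satisfies both claimed bounds. ∎

## Appendix C. Proofs of Lemmas 4 and 5

**Lemma 4.** Fix $P$, and put $z(\theta)=(Z_i(x_P(\theta)))_{i\in A}$. By (1),
$$\nabla\varphi_P(y)=(\psi(y)-\beta c,\ z(\theta)),\qquad\psi(y)=\psi_0(\theta)+Dz(\theta)^\top\lambda_A ,$$
where $\psi_0$ and $z$ do not depend on $c$.

The analytic set $\{y:z(\theta)=0\}$ is a countable union of analytic submanifolds [25]. By Sard's theorem, for almost every $c$, the vector $\beta c$ is a regular value of the restriction of $\psi$ to each of them. There are finitely many patterns, so this holds for all $P$ at once.

Let $\bar y$ be critical, with Hessian $H$, and let $\omega\in\mathbb R^p$. Some vector $\chi$ tangent to a submanifold through $\bar y$ satisfies $D\psi(\bar y)\chi=\omega$. Since $z$ vanishes on that submanifold, $H\chi=(\omega,0)$. Thus $\operatorname{range}H\supset\mathbb R^p\times\{0\}$.

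By symmetry of $H$, we get $N\subset\{0\}\times\mathbb R^A$, and hence
$$N=\{0\}\times\ker Dz(\bar\theta)^\top .$$
The formula for $\nabla\varphi_P$ shows that every point of $\bar y+N$ is critical. The same argument applies at these points and gives the same kernel. By continuity, the nonzero eigenvalues of their Hessians are bounded away from zero near $\bar y$. Taylor expansion at the orthogonal projection of $y$ onto $\bar y+N$ now gives (6). ∎

**Lemma 5.** By compactness and the finiteness of the set of patterns, it suffices to treat $w$ near a point $\bar w$ with $r(\bar w,P)=0$. Note that $\bar u,\bar v\ge0$.

Every pattern $P'$ met during the step has $E_{P'}\supset E_P$. We show by induction that each cycle starts from a pair $(w',P')$ with
$$\|w'-w\|=O(r),\qquad\|\nabla_{P'}\mathcal L(w')\|=O(r).\tag{8}$$
This is clear for the first cycle.

Assume (8). If the neighbourhood of $\bar w$ is small enough, (8) forces $\nabla_{P'}\mathcal L(\bar w)=0$. Hence $\bar w=w_{P'}(\bar y)$ for a critical point $\bar y$ of $\varphi_{P'}$. By Lemma 2 and (6), the input of the cycle is within $O(r)$ of $\bar y+N$.

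Apply Lemma 3 at the orthogonal projection of this input onto $\bar y+N$. Its hypotheses hold with a uniform $K$, by (3) and Lemma 4. By Lemma 2 and (2), the resulting point $w''$ satisfies
$$\|w''-w\|=O(r),\qquad\|\nabla_{P'}\mathcal L(w'')\|=O(r^2).\tag{9}$$
By (6), $\|\theta''-\bar\theta\|=O(r^2)$. Since $x''=x_{P'}(\theta'')$ and $\bar x=x_{P'}(\bar\theta)$, we also have
$$\|x''-\bar x\|=O(r^2).\tag{10}$$

A unit pinned in $P'$ is pinned in $P$. Its two partial derivatives are at least $-r$ at $w$, and so at least $-O(r)$ at $w''$. A release therefore adds one entry of size $O(r)$ to the restricted gradient, and (8) holds again. There are at most $q$ releases, so the constants stay finite.

When the step returns, the partial derivatives of all pinned units are nonnegative. By (10), the entries of $u''$ and $v''$ are at least $-O(r^2)$. Together with (9), this gives $r(w^+,P^+)=O(r^2)$. ∎

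## Appendix D. Proof of Lemma 6

The determinant of $\nabla^2\varphi_P^{\sigma^d}(y(\sigma))$ is analytic at $\sigma=0$ and is not identically zero. The derivatives of $\varphi_P^{\sigma^d}$ are locally bounded. Hence there is an integer $b$ such that, for small $\sigma>0$, Lemma 3 applies at $y(\sigma)$ with a nonsingular Hessian and $K=\sigma^{-b}$.

By Taylor's theorem, its two conclusions give
$$\|\hat y-y(\sigma)\|\le K(K^\gamma+K^{2\gamma+1})\delta^2 .$$
So, for every large $\nu$ and all small $\sigma$,
$$\|y-y(\sigma)\|\le\sigma^\nu\quad\Longrightarrow\quad\|\mathcal A_P^{\sigma^d}(y)-y(\sigma)\|\le\sigma^{1-\nu}\|y-y(\sigma)\|^2 .$$
The scaled error $\sigma^{1-\nu}\|y-y(\sigma)\|$ is then at most $\sigma$ initially, and each cycle reduces it to at most its square. After $n$ cycles the error is at most $\sigma^{2^n}$.

Fix such a $\nu$, and let $s$ be small. The nodes lie in $[s,2s]$, and
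$$\|y-y(\sigma_i)\|\le\tfrac12s^\nu+O(s^{\nu+1})\le\sigma_i^\nu .$$
Hence $\|y^{(i)}-y(\sigma_i)\|=O(s^{2^{2\nu+1}})$.

Each weight in (4) has modulus at most $(2s/s^{\nu+1})^{2\nu}=O(s^{-2\nu^2})$. With the exact values $y(\sigma_i)$, the interpolation error at $s^2$ is $O(s^{2\nu+1})$, because $y(\cdot)$ is analytic at zero. Since $2^{2\nu+1}-2\nu^2\ge2\nu+1$,
$$\|y^+-y(s^2)\|=O(s^{2\nu+1}).$$
This is at most $\frac12s^{2\nu}$ for small $s$. ∎

## Appendix E. Proofs of the Theorems and Corollary 1

Let $J_\infty$ be the limit of the nonincreasing values $J(\theta^{\rm best})$ over the whole run.

### E.1 A round that never ends

Suppose that (5) holds for all $k$ in some round of either version. Then $\theta_k$ converges to a point $\theta^*$, and
$$\|\theta_k-\theta^*\|\le\sum_{n>k}2^{-2^n}\le2^{-2^k}.$$
Together with (5), this proves (7).

The points $x_k=x_{P_k}(\theta_k)$ are bounded, and so are the multipliers, by Lemma 1(a). Any cluster point of $(w_k,P_k)$ has residual zero, so $\theta^*$ is stationary. The last term of (5) gives $J(\theta^*)\le J_\infty$, which is the comparison with the initial and trial points.

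For both versions, it remains to exclude infinitely many rounds.

### E.2 Proof of Theorem 1

**The exceptional set.** Fix $P$, $t>0$ and the entries of $\zeta$ outside $A$. By (1), $\nabla\varphi^t_P$ is the sum of $t(-\xi,\zeta_A)$ and a map that does not depend on $(\xi,\zeta_A)$. Sard's and Fubini's theorems therefore give the following. For almost every $(\xi,\zeta)$, every critical point of $\varphi^t_P$ has a nonsingular Hessian, for all $P$ and all $t\in\{\frac12,\frac14,\dots\}$.

Fix such a pair, and suppose that there are infinitely many rounds.

**Finitely many branches.** We use a standard consequence of cell decomposition and the Puiseux theorem for globally subanalytic sets [26]:

> Let $\Sigma\subset(0,1]\times\mathbb R^n$ be bounded and defined by finitely many equations and inequalities between functions analytic on $\mathbb R^{1+n}$. Suppose that its fibres are finite along some sequence $t\to0$. Then, over some interval $(0,t_1)$, it is a finite, possibly empty, union of graphs of convergent power series in $t^{1/d}$, for some integer $d\ge1$.

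With $\mathcal K$ from Lemma 1, apply this to
$$\Sigma_P=\{(t,w):\ 0<t\le1,\ w\in\mathcal K\cap E_P,\ \nabla_P\mathcal L^t(w)=0,\ \pi^t_P(w)\ge0\}.$$
Each point of a fibre has the form $w^t_P(y)$ with $y$ critical for $\varphi^t_P$. The fibres at $t=2^{-n}$ are therefore compact and discrete, hence finite.

We obtain finitely many *branches* $w(s)$, with $t=s^d$, each analytic at $s=0$. We may use one $d$ for all patterns. By continuity, $r(w(0),P)=0$. The component $y(s)$ of each branch satisfies the hypotheses of Lemma 6, and we choose one $\nu$ that works for all branches.

**A good triple.** Suppose that a round with pattern $P$ and triple $(\nu,d,s_0)$ starts its accelerated phase with
$$\|y_0-y(s_0)\|\le\tfrac12s_0^\nu\tag{11}$$
for some branch of $\Sigma_P$ with $Y(x(0))\le J_\infty$.

Put $s_k=s_0^{2^k}$. If $s_0$ is small, Lemma 6 gives $\|y_k-y(s_k)\|\le\frac12s_k^\nu$ for all $k$. Hence $\|y_k-y(0)\|=O(s_k)$.

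The functions $r(w_P(\cdot),P)$ and $J$ are locally Lipschitz. The first vanishes at $y(0)$, and $J(\theta(0))=Y(x(0))\le J_\infty\le J(\theta^{\rm best})$. The left side of (5) is therefore at most $C_1s_{k-1}$, where $C_1\ge1$ does not depend on $s_0$ or on the branch. If $C_1s_0\le\frac14$, then $C_1s_{k-1}\le2^{-2^k}$, and the round never ends.

Fix $s_0=2^{-n}$ small enough for this argument. Since the branches are continuous and finite in number, we may also require that every branch satisfies
$$Y(x(s_0))\le J_\infty+C_0s_0^d\quad\Longrightarrow\quad Y(x(0))\le J_\infty.\tag{12}$$

**Contradiction.** The triple $(\nu,d,s_0)$ is used in infinitely many rounds, along which $\rho\to\infty$. By Lemma 1, a subsequence of their sweep outputs has a constant pattern $P$ and converges to a point of the fibre of $\Sigma_P$ over $s_0^d$. This point lies on a branch, and it satisfies the hypothesis of (12).

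Some round therefore satisfies (11) for a branch with $Y(x(0))\le J_\infty$. That round never ends, which is a contradiction.

Thus there is a last round, and Section E.1 applies. Its own order $\nu$ is fixed, so each of its iterations takes $(2\nu+1)^2(6p+1)+1$ passes, apart from the evaluations of $J$. ∎

### E.3 Proof of Theorem 2

Let $c$ be as in Lemma 4, and suppose that there are infinitely many rounds. By Lemma 1, a subsequence of the sweep outputs has a constant pattern $P$ and converges to a point $\bar w$ with
$$r(\bar w,P)=0,\qquad J(\bar\theta)\le J_\infty .$$

Apply Lemma 5 on the closed unit ball about $\bar w$. Consider a late round of the subsequence, and write $r_k=r(w_k,P_k)$. Ignore the safeguard for the moment. By induction,
$$Cr_k\le(Cr_0)^{2^k},\qquad\sum_{n\ge k}\|w_{n+1}-w_n\|\le2Cr_k .$$
So $w_k$ converges to a zero of $\nabla_{P'}\mathcal L$, for some $P'$ with $E_{P'}\supset E_P$.

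In late rounds this zero is arbitrarily close to $\bar w$. There are finitely many patterns, so $\nabla_{P'}\mathcal L(\bar w)=0$, and (6) shows that $\theta_k\to\bar\theta$. Hence $\|\theta_k-\bar\theta\|\le2Cr_k$.

The left side of (5) is therefore at most $C'(Cr_0)^{2^{k-1}}$, with $C'$ independent of the round. For small $r_0$ this is at most $2^{-2^k}$ for every $k$. The round never ends, which is a contradiction.

So there is a last round. By Section E.1, its iterates $w_k$ are bounded and $r_k\to0$. Lemma 5 then gives $r_{k+1}\le Cr_k^2$ for large $k$. The whole round contains at most $q$ releases. Eventually each iteration is one cycle and one further pass, which makes $6p+2$ passes. ∎

### E.4 Proof of Corollary 1

Draw the random vectors in advance, one for each pair of round and iteration indices. Almost surely, for every round, every tail of its sequence is dense in the ball. The trial points of the last round then accumulate at every point of a ball centred at $\theta^*$. Since $J(\theta^*)$ is at most each trial value and $J$ is continuous, $\theta^*$ minimizes $J$ on that ball.

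For the surrogate of [1], append matrices $E_l$ and $S_l$ to $\theta$, and define
$$z_l=W_la_{l-1}+b_l\mathbf 1^\top+E_l,\qquad a_l=h(z_l)+S_l-(S_l-\epsilon)_++(-S_l-\epsilon)_+ .$$
Add to the objective the term $\frac\rho2\sum_l\|E_l\|^2$, where $\rho$ is the fixed parameter of the surrogate. Also add all entries of $(S_l-\epsilon)_+$ and $(-S_l-\epsilon)_+$. This is an instance of Problem 2, and the argument after Assumption 1 shows that it is coercive.

At a local minimizer, every entry of $S_l$ lies in $[-\epsilon,\epsilon]$. Otherwise, moving that entry towards the interval would leave $a_l$ unchanged and lower the objective. On the set where all entries lie in this interval, the parametrization is a homeomorphism onto the feasible set of the surrogate, and the two objectives agree. The limit is therefore a local minimizer of the surrogate. The parametrization is locally Lipschitz, so the r-quadratic rate carries over. ∎
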